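\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\thetahat}[1]{\widehat{\theta}_{\mathrm{#1}}}

\begin{document}

\begin{center}
{\Large\bf Swap the Policies: A Short Proof of\\[3pt] Variance Reduction by Artificial Replay}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Artificial Replay (AR) compares two bandit policies by letting the second reuse the rewards collected by the first. Meng, Chen and Gao showed that if the suboptimal pull counts have mean and variance $o(T)$ over a horizon $T$, then the AR estimator has variance $o(T)$. Two independent runs give variance $2\sigma_{a^*}^2T+o(T)$, where $\sigma_{a^*}^2$ is the reward variance of the optimal arm. We give a short, self-contained proof under the same assumptions. Shared rewards cancel from the estimator, and the unshared rewards of the second policy are fresh draws, whose variances add. The likelihood of the experiment does not depend on which policy runs second, so the same bound applies to both policies. The proof needs no auxiliary probability model, stopping times or covariance expansion. It also gives a two-sided variance bound for arbitrary policies at every horizon.
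\end{abstract}

\section{Introduction}

A platform that must choose between two bandit algorithms can run each on its own stream of $T$ users and subtract the total rewards. This na\"{\i}ve design is noisy. For two good algorithms the expected totals may differ by only $O(\log T)$, while each total fluctuates on the scale $\sqrt T$.

\citet{meng2026} address the problem with the \emph{Artificial Replay} (AR) design. The control policy runs first. The treatment policy is then served the recorded rewards of each arm, in order, and turns to real users only when the record of the chosen arm is exhausted. Their main result, Theorem~5 of their paper, is that this removes the linear term from the variance of the estimator.

The difficulty is that both runs adapt to the same data. Which rewards are offered for replay depends on their values, and which are left over is known only at the end. \citet{meng2026} therefore pass to a model with pre-generated reward stacks. They build a filtration for each arm, show by induction that pull counts are stopping times, and introduce three families of martingales. Optional sampling then identifies the model with the experiment and, together with the Cauchy--Schwarz inequality, controls four double sums of covariances.

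In this paper we stay in the original experiment and exchange the order of the policies. Our contributions are twofold:
\begin{itemize}
\item A simpler proof: We write down the likelihood of the experiment and observe that it is the same in both orders (Lemma~\ref{lem:swap}). Each policy can then be placed where it is easiest to analyze. Placed first, it is an ordinary bandit run. Placed second, its unshared rewards are fresh draws. Orthogonality of fresh noise and the triangle inequality finish the proof.

\item A finite-horizon guarantee: The same argument shows that the standard deviation of the AR estimator equals that of the difference in pseudo-regrets, up to an error controlled by the expected number of fresh draws in the second run (Theorem~\ref{thm:main}). This requires no assumption on the policies.
\end{itemize}

\subsection{Literature Review}

The closest work is \citet{meng2026}, to whom the design and the asymptotic theorem are due. They also state that the design is symmetric (their Theorem~2). There, symmetry is a fairness property deduced from the stack model, and it is not used in the variance proof. Our contribution is to establish it directly and derive variance reduction from it.

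Our tools are standard in the theory of a \emph{single bandit policy}. The product formula for the law of one trajectory, and the indexing of rewards by arm and pull number, both appear in \citet[Section~4.6]{lattimore2020}. Lemma~\ref{lem:fresh} is the usual orthogonality of martingale differences. For one policy and arms with equal means, it amounts to Theorem~1 of \citet{neufeld2014}. We prove everything we use.

The \emph{reuse of logged rewards} predates the AR design. \citet{li2011} replay logs to evaluate a bandit algorithm, and \citet{mandel2015} keep past rewards in a queue for each arm. \citet{banerjee2022} introduce artificial replay as a way to warm-start a learner.

More recently, \citet{wen2026} compares several contextual policies by coupling them within each round. That work bounds the variance of a contrast in terms of mismatches and pseudo-regret, and Theorem~\ref{thm:main}(i) has the same two ingredients. The design is different, however: its rewards are shared only in the round in which they are drawn. Under AR, a replayed reward is already determined by the past of the experiment. Exchanging the order is how we handle this dependence.

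Sections~\ref{sec:problem} and~\ref{sec:design} describe the problem and the design. Section~\ref{sec:foundations} states the two lemmas, Section~\ref{sec:properties} gives the main theorem, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

We write $[n]=\{1,\dots,n\}$, use $\mathbb I\{\cdot\}$ for indicators, and put $\sd(X)=\sqrt{\Var(X)}$. For square-integrable $X$ and $Z$, however dependent, the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:triangle}
|\sd(X\pm Z)-\sd(X)|\le \sd(Z).
\end{equation}

\subsection{Preliminary: Bandit Runs}

Arm $a\in[K]$ has reward distribution $P_a$, with mean $\mu_a$ and finite variance $\sigma_a^2$. Let $a^*$ be the unique arm of largest mean, and set $\Delta_a\triangleq\mu_{a^*}-\mu_a$ and $\bar\sigma\triangleq\max_a\sigma_a$.

A policy $\pi$ consists of stochastic kernels $(\pi_t)_{t\in[T]}$, which may depend on the horizon $T$. In period $t$ it draws an arm $A_t$ from $\pi_t(\cdot\mid\Hist_{t-1})$, where $\Hist_{t-1}=(A_s,R_s)_{s<t}$ is its own history, and receives a reward $R_t$. We call the reward \emph{fresh} if it is drawn from the environment, so that its conditional law given everything that precedes it is $P_{A_t}$. In a \emph{standalone run}, all rewards are fresh.

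For any trajectory, let $N_a$ be the number of pulls of arm $a$. Its total reward splits as
\begin{equation}\label{eq:split}
Y\triangleq\sum_{t=1}^T R_t=T\mu_{a^*}-G+M,
\end{equation}
where
\[
G\triangleq\sum_{a\ne a^*}\Delta_aN_a
\qquad\text{and}\qquad
M\triangleq\sum_{t=1}^T(R_t-\mu_{A_t})
\]
are the \emph{pseudo-regret} and the \emph{noise}. A superscript $\pi$ refers to a standalone run of $\pi$. We let $n^\pi(T)\triangleq\sum_{a\ne a^*}\E[N_a^\pi]$.

\subsection{Comparing Two Policies}

Given a control policy $\pi_0$ and a treatment policy $\pi_1$, the quantity to be estimated is $\theta(T)\triangleq\E[Y^{\pi_1}]-\E[Y^{\pi_0}]$. The na\"{\i}ve design uses two independent standalone runs and reports
\[
\thetahat{b}(T)\triangleq Y^{\pi_1}-Y^{\pi_0}.
\]

\section{The Artificial Replay Design}\label{sec:design}

The AR experiment begins with a standalone run of $\pi_0$. Then $\pi_1$ runs for $T$ periods, starting from an empty history. When it pulls arm $a$, it receives the earliest reward of arm $a$ from the first run that it has not yet used. If none remains, it receives a fresh reward. A superscript $i\in\{0,1\}$ refers to the trajectory of $\pi_i$ in this experiment. The AR estimator is
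\[
\thetahat{AR}(T)\triangleq Y^1-Y^0.
\]

Give a policy's $n$-th pull of arm $a$ the \emph{label} $(a,n)$. Policy $\pi_i$ uses each of the $T$ labels in
\[
L_i\triangleq\{(a,n):a\in[K],\ 1\le n\le N_a^i\}
\]
exactly once. The $n$-th pull of $a$ by $\pi_1$ replays the $n$-th pull of $a$ by $\pi_0$ whenever the latter exists. Both runs therefore obey one rule:
\begin{quote}
\emph{The first occurrence of a label receives a fresh reward, and a second occurrence receives a copy of that reward.}
\end{quote}
For example, suppose $\pi_0$ pulls arms $1,2,1,2,1$ and $\pi_1$ pulls arms $2,1,1,1,1$. Four labels are shared, and the estimator is the reward labeled $(1,4)$ minus the reward labeled $(2,2)$.

Since $|L_0|=|L_1|=T$, the policies have the same number $D$ of unshared labels. Counting only the shared labels of the optimal arm gives
\begin{equation}\label{eq:D}
D\triangleq T-|L_0\cap L_1|\le T-\min\{N^0_{a^*},N^1_{a^*}\}\le\sum_{a\ne a^*}(N_a^0+N_a^1).
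\end{equation}

\section{Foundations for the Analysis}\label{sec:foundations}

In the \emph{swapped experiment}, $\pi_1$ runs first and $\pi_0$ replays its rewards. We continue to index the trajectories by policy, regardless of the order of execution.

\begin{lemma}[Order Invariance]\label{lem:swap}
The pair $(\Hist_T^0,\Hist_T^1)$ has the same law in the AR experiment and in the swapped experiment. In particular, each $\Hist_T^i$ has the law of a standalone run of $\pi_i$.
\end{lemma}

The reason is that the likelihood has one factor for each decision and one for each distinct label, whichever policy reaches that label first. The proof is in Appendix~\ref{app:swap}.

The second lemma concerns fresh rewards only, taken in the order in which they are drawn. It is proved in Appendix~\ref{app:fresh}.

\begin{lemma}[Fresh Noise]\label{lem:fresh}
Let $(A_t,R_t)_{t\in[T]}$ be a standalone run or the second run of either experiment, and let $J_t$ be the indicator that $R_t$ is fresh. Then
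\[
\Var\bigg(\sum_{t=1}^TJ_t(R_t-\mu_{A_t})\bigg)=\E\bigg[\sum_{t=1}^TJ_t\,\sigma_{A_t}^2\bigg].
\]
\end{lemma}

\section{Statistical Properties of the Design}\label{sec:properties}

\subsection*{Symmetry, Sample Efficiency and Unbiasedness}

Lemma~\ref{lem:swap} immediately recovers Theorems~2--4 of \citet{meng2026}; see Appendix~\ref{app:basic}.

\begin{corollary}\label{cor:basic}
The law of $\thetahat{AR}(T)$ does not depend on the order of execution, and $\E[\thetahat{AR}(T)]=\theta(T)$. The experiment replays $T-D$ rewards and draws $T+D$ fresh ones, where $\E[D]\le n^{\pi_0}(T)+n^{\pi_1}(T)$.
\end{corollary}

\subsection*{Variance Reduction}

We now come to the main theorem. Part~(ii) is Theorem~5 of \citet{meng2026}, and part~(i) is the finite-horizon bound behind it.

\begin{theorem}[Variance Reduction]\label{thm:main}
Let $\pi_0$ and $\pi_1$ be any two policies.
\begin{itemize}
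\item[(i)] For every $T\ge1$,
\[
\big|\sd(\thetahat{AR}(T))-\sd(G^0-G^1)\big|
\le 2\bar\sigma\sqrt{\E[D]}
\le 2\bar\sigma\sqrt{n^{\pi_0}(T)+n^{\pi_1}(T)}.
\]
\item[(ii)] Suppose that for $i\in\{0,1\}$ and all $a\ne a^*$,
\begin{equation}\label{eq:assumption}
\E[N_a^{\pi_i}]=o(T)\qquad\text{and}\qquad\Var(N_a^{\pi_i})=o(T).
\end{equation}
Then
\[
\lim_{T\to\infty}\frac{\Var(\thetahat{b}(T))}{T}=2\sigma_{a^*}^2
\qquad\text{and}\qquad
\lim_{T\to\infty}\frac{\Var(\thetahat{AR}(T))}{T}=0.
\]
\end{itemize}
\end{theorem}

\paragraph{Outline of the proof.}
After the shared labels cancel, the noise of the estimator consists of two sums of $D$ terms each. One runs over the fresh rewards of $\pi_1$, and Lemma~\ref{lem:fresh} bounds its variance. The other runs over the rewards of $\pi_0$ that are never replayed. These are selected with hindsight, so Lemma~\ref{lem:fresh} does not apply directly. In the swapped experiment, however, the same function of the trajectories is the sum over the fresh rewards of the second run. Appendix~\ref{app:main} gives the full proof.

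\begin{remark}
Part~(i) gives more than the limit. If both policies have sublinear expected regret, then $\Var(\thetahat{AR}(T))=o(T)$ holds \emph{if and only if} $\Var(G^0-G^1)=o(T)$. If the means and variances in \eqref{eq:assumption} are $O(\log^2T)$, then $\Var(\thetahat{AR}(T))=O(\log^2T)$. This covers the UCB policies in Proposition~2 of \citet{meng2026}.
\end{remark}

\section{Conclusion and Future Directions}\label{sec:conclusion}

Variance reduction under AR follows from the symmetry of the design: the rewards left over in one order play the role of the fresh rewards in the other. The argument relies on a shared label having the same reward distribution for both policies. This can fail under the approximate matching of contexts that \citet{meng2026} suggest for contextual bandits. It would be interesting to know whether an approximate form of Lemma~\ref{lem:swap} controls both bias and variance in that setting.

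\appendix

\section{Proofs of Statements in Section~\ref{sec:foundations}}

\subsection{Proof of Lemma~\ref{lem:swap}}\label{app:swap}

Fix two action sequences $\mathbf a=(a_t^i)\in[K]^{2T}$, and let $E_{\mathbf a}$ be the event that $A_t^i=a_t^i$ for all $i$ and $t$. The choice of $\mathbf a$ fixes the label of every pull, and hence the set $L=L_0\cup L_1$. For $x\in\mathbb R^{L}$, let $h_t^i(x)$ be the history with actions $a_1^i,\dots,a_t^i$ in which a pull labeled $(a,n)$ has reward $x_{a,n}$. We claim that in either order of execution, for every measurable $f\ge0$,
\begin{multline}\label{eq:likelihood}
\E\big[f(\Hist_T^0,\Hist_T^1)\,\mathbb I\{E_{\mathbf a}\}\big]\\
=\int_{\mathbb R^L} f\big(h_T^0(x),h_T^1(x)\big)
\prod_{i=0}^1\prod_{t=1}^T(\pi_i)_t\big(a_t^i\mid h_{t-1}^i(x)\big)
\prod_{(a,n)\in L}P_a(dx_{a,n}).
\end{multline}

To see this, expand the expectation by the chain rule, taking the $2T$ pulls in their order of execution. Selecting the prescribed arm contributes the factor $(\pi_i)_t(a_t^i\mid h^i_{t-1}(x))$, which involves only rewards already drawn. At the first occurrence of a label $(a,n)$, the reward is a new variable $x_{a,n}$, integrated against $P_a$. At a second occurrence, the reward is set to the existing $x_{a,n}$, and no integration is added. Thus each label in $L$ is integrated exactly once, and Tonelli's theorem turns the iterated integral into \eqref{eq:likelihood}.

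The right-hand side of \eqref{eq:likelihood} does not involve the order of execution. Summing over $\mathbf a$ proves the first assertion. For the second, choose the order in which $\pi_i$ runs first. \qed

\begin{remark}
We do not need the equivalence with the stack model (Theorem~1 of \citealt{meng2026}), but it also follows from \eqref{eq:likelihood}. In that model, independent rewards $X_{a,n}\sim P_a$ are drawn in advance. The policies randomize independently, and a pull labeled $(a,n)$ receives $X_{a,n}$. Given $X=x$, the probability of $E_{\mathbf a}$ is the double product in \eqref{eq:likelihood}. Integrating over $x$ gives the same formula, because the entries outside $L$ integrate to one.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:fresh}}\label{app:fresh}

Let $\xi_t=J_t(R_t-\mu_{A_t})$, and let $\mathcal F_t$ be generated by all actions and rewards of the experiment that precede $R_t$, including $A_t$. This information determines $J_t$ and $\xi_1,\dots,\xi_{t-1}$. By the definition of a fresh reward,
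\[
\E[\xi_t^2\mid\mathcal F_t]=J_t\,\sigma_{A_t}^2
\qquad\text{and}\qquad
\E[\xi_t\mid\mathcal F_t]=0.
\]
Hence the $\xi_t$ are square-integrable and centered, and $\E[\xi_s\xi_t]=0$ for $s<t$. Their variances therefore add. \qed

\section{Proofs of Statements in Section~\ref{sec:properties}}

\subsection{Proof of Corollary~\ref{cor:basic}}\label{app:basic}

By Lemma~\ref{lem:swap}, the law of $Y^1-Y^0$ is the same in both orders, and $\E[Y^i]=\E[Y^{\pi_i}]$. The numbers of replayed and fresh rewards are $|L_0\cap L_1|=T-D$ and $|L_0\cup L_1|=T+D$. Finally, take expectations in \eqref{eq:D} and use $\E[N_a^i]=\E[N_a^{\pi_i}]$, again from Lemma~\ref{lem:swap}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

(i) Let $W^i$ be the sum of $R_t^i-\mu_{A_t^i}$ over the $D$ pulls of $\pi_i$ whose labels are not in $L_{1-i}$. Two pulls with the same label have the same arm and the same reward, so $M^1-M^0=W^1-W^0$. By \eqref{eq:split},
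\begin{equation}\label{eq:cancel}
\thetahat{AR}(T)=(G^0-G^1)+W^1-W^0.
\end{equation}

Fix $i\in\{0,1\}$. Both $W^i$ and $D$ are functions of $(\Hist_T^0,\Hist_T^1)$ defined without reference to the order of execution. By Lemma~\ref{lem:swap}, we may compute $\Var(W^i)$ and $\E[D]$ in the order in which $\pi_i$ runs second. In that order, the $D$ pulls making up $W^i$ are exactly the pulls of $\pi_i$ that receive fresh rewards. Lemma~\ref{lem:fresh} gives
\[
\Var(W^i)\le\bar\sigma^2\,\E[D].
\]
Applying \eqref{eq:triangle} twice to \eqref{eq:cancel} proves the first inequality. The second is the bound on $\E[D]$ in Corollary~\ref{cor:basic}.

\medskip\noindent
(ii) By \eqref{eq:assumption}, we have $n^{\pi_i}(T)=o(T)$. By Lemma~\ref{lem:swap}, \eqref{eq:triangle} and \eqref{eq:assumption},
\[
\sd(G^i)=\sd(G^{\pi_i})\le\sum_{a\ne a^*}\Delta_a\sd(N_a^{\pi_i})=o(\sqrt T).
\]
Since $\sd(G^0-G^1)\le\sd(G^0)+\sd(G^1)$, part~(i) yields $\sd(\thetahat{AR}(T))=o(\sqrt T)$.

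In a standalone run, Lemma~\ref{lem:fresh} applies with $J_t\equiv1$, so
\[
\Var(M^{\pi_i})=\sum_{a=1}^K\sigma_a^2\,\E[N_a^{\pi_i}]=\sigma_{a^*}^2T+o(T).
\]
By \eqref{eq:triangle} and \eqref{eq:split}, $|\sd(Y^{\pi_i})-\sd(M^{\pi_i})|\le\sd(G^{\pi_i})=o(\sqrt T)$. Therefore $\Var(Y^{\pi_i})/T\to\sigma_{a^*}^2$. The two na\"{\i}ve runs are independent, so $\Var(\thetahat{b}(T))/T\to2\sigma_{a^*}^2$. \qed

\end{document}
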